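\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Minimax estimation of smooth Wigner functions on the whole plane
in quantum homodyne tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu\c{t}\u{a} and Artiles showed that a Wigner function with exponentially
decaying Fourier transform can be estimated at a given point, from $n$ ideal
homodyne measurements, with mean squared error of order $(\log n)^3/n$. We prove
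that this almost parametric rate does not extend to the function as a whole. On
the same class, the minimax risk for squared $L_2(\R^2)$ loss has exact order
$(\log n)^2n^{-2/3}$. If the $a$-th moment of the photon number is also bounded,
by a sufficiently large constant, the exact order is
$((\log n)^3/n)^{(4a+2)/(4a+3)}$. The lower bounds allow the phases to be chosen
sequentially. The upper bounds follow from an oracle inequality valid for every
state. For lossy detectors and Gaussian decay of the Fourier transform we find
the exact exponent of the risk, improving the known lower bound by a power of
$n$. Finally, if arbitrary measurements on single pulses are allowed, the minimax
$L_2$ risk on the class of Gu\c{t}\u{a} and Artiles drops to the exact order
$(\log n)^4/n$. A weakly reflecting beam splitter and two ideal homodyne
detectors attain it.
\end{abstract}

\section{Introduction}

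In quantum homodyne tomography a source emits $n$ light pulses in the same
unknown state, and one field quadrature is recorded on each pulse. The results
are samples from one dimensional marginals of the Wigner function $W$, a real
function on the plane which determines the state. Sometimes a single value $W(z)$
is of interest, for instance to demonstrate negativity. Often the aim is to
recover the state itself. A natural loss is then the squared $L_2(\R^2)$
distance, which is proportional to the squared Hilbert--Schmidt distance between
density matrices.

For a single value the problem was solved by Gu\c{t}\u{a} and Artiles \cite{GA},
building on Cavalier's work \cite{Cavalier} in emission tomography. They consider
the case $r=1$ of the class
\begin{equation}\label{eq.class}
\cW(\beta,r,L)=\Big\{W\text{ a Wigner function}:\
\|W\|_{\beta,r}^2:=\frac1{4\pi^2}\int|\wt W(w)|^2e^{2\beta|w|^r}dw\le L\Big\},
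\end{equation}
and show that with ideal detectors a kernel estimator is efficient, with risk of
order $(\log n)^3/n$. Pointwise estimation with lossy detectors and $0<r\le2$ is
treated in \cite{BGA}. One might expect an almost parametric rate in $L_2$ as
well, since this is what happens when a density of such smoothness is sampled
directly. However, the result of \cite{GA} cannot be integrated over $z$. Its
constant is proportional to the average of the integrals of $W$ along the lines
through $z$, and even for the vacuum this decays only like $1/|z|$. We ask
whether this obstruction affects all estimators.

Earlier work on the $L_2$ risk does not answer the question. Consistency is
proved in \cite{AGG}, and oracle inequalities relative to fixed bases in
\cite{Kahn}. The rates in \cite{ABM,AMP} require exponential or stretched
exponential decay of the density matrix, and are almost parametric for ideal
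detectors. The recent almost parametric bounds of \cite{OM} also assume light
tails, and the classical theory \cite{JS} assumes bounded support. On the classes
\eqref{eq.class}, the best $L_2$ lower bound known to us is that of Lounici,
Meziani and Peyr\'e \cite[Theorem 2]{LMP}. For $r=2$ and detector noise of
variance $2\gamma<1/2$ it has order $n^{-\beta/(\beta+\gamma)}$, which is $1/n$
for ideal detectors.

We show that the obstruction is unavoidable, and that no polynomial moment
condition removes it. Add to \eqref{eq.class} a sufficiently large bound on the
$a$-th moment of the photon number, where $a=0$ means no condition, and put
\begin{equation}\label{eq.theta}
\theta=\frac{4a+2}{4a+3}.
\end{equation}
By Theorems \ref{th.upper} and \ref{th.lower}, the minimax $L_2$ risk with ideal
detectors has exact order $((\log n)^{3/r}/n)^\theta$. On the class of \cite{GA}
it is thus the pointwise rate raised to the power $2/3$, and under an energy bound
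the power is $6/7$. With noise and $r=2$ the risk is
$n^{-\theta\beta/(\beta+\theta\gamma)+o(1)}$ (Theorem \ref{th.noise}). In
particular the true exponent in the problem of \cite{LMP} is
$2\beta/(3\beta+2\gamma)$. Theorem \ref{th.other} shows that the polynomial loss
on the class of \cite{GA} is caused by the homodyne measurement: the best
measurement on single pulses has risk of order $(\log n)^4/n$. Unlike \cite{GA},
we do not obtain sharp constants.

The hardest states consist of a bright centre surrounded by many faint needles
pointing at it. The fine structure of a needle shows only in integrals along
lines almost parallel to it. All these lines pass near the centre, whose sampling
noise hides the signal. This geometric effect differs from the tail effects known
in direct density estimation \cite{JL}. For the upper bound we project the
estimator of \cite{GA} onto the set of states, as is done in finite dimension in
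\cite{XK,GKKT}. The new ingredient is an estimate of its stochastic error, a
non-compact random operator. Over the relevant range of $k$, the $k$-th singular
value of the error is bounded in mean square by a multiple of $k^{-1/4}$,
uniformly over all states and without logarithmic loss. The estimate is in the
spirit of Cwikel's weak type bounds \cite{Cwikel}.

Section \ref{sec.model} describes the model. The theorems are stated and proved
in Section \ref{sec.main}, using lemmas whose proofs are postponed to Section
\ref{sec.lemmas}.

\section{Homodyne measurements and Wigner functions}\label{sec.model}

We recall some standard facts, for which see \cite{Leonhardt,Folland}. A state
is a positive operator $\rho$ of trace one on $L_2(\R)$. Let $\mathbf Q,\mathbf P$
be the canonical observables, with $[\mathbf Q,\mathbf P]=i$. The photon number
$\bN=(\mathbf Q^2+\mathbf P^2-1)/2$ has eigenvalues $0,1,\dots$ and eigenvectors
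$\psi_0,\psi_1,\dots$. We write $e_\phi=(\cos\phi,\sin\phi)$,
$[z,\phi]=\langle z,e_\phi\rangle$ and
$\bX_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi$. With the convention
$\wt f(w)=\int f(z)e^{-i\langle w,z\rangle}dz$, the Wigner function $W_\rho$ is
defined by
\[
\wt W_\rho(te_\phi)=\Tr(\rho e^{-it\bX_\phi}).
\]
The map $\rho\mapsto W_\rho$ extends to a linear bijection from selfadjoint
Hilbert--Schmidt operators onto real functions in $L_2(\R^2)$, and
\begin{equation}\label{eq.iso}
\Tr(\rho\sigma)=2\pi\int W_\rho W_\sigma\,dz
=\frac1{2\pi}\int\wt W_\rho(w)\wt W_\sigma(-w)\,dw .
\end{equation}
Mixtures, translations and rotations of Wigner functions of states are again
Wigner functions of states. A Gaussian density is one if the product of its
principal standard deviations is at least $1/2$. If $W_\rho$ is a Schwartz
function and $\nu\ge1$ an integer, then $\Tr(\rho(1+\bN)^\nu)$ is the integral of
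$W_\rho$ against a fixed polynomial of degree $2\nu$. When also $W_\rho\ge0$,
Jensen's inequality gives
\begin{equation}\label{eq.moment}
\Tr(\rho(1+\bN)^a)\le C_\nu\Big(\int(1+|z|^{2\nu})W_\rho(z)\,dz\Big)^{a/\nu},
\qquad0\le a\le\nu .
\end{equation}

\subsection{The observations}

A homodyne measurement with phase $\phi$ returns $Y=X+\sqrt{2\gamma}\,\xi$. Here
$X$ is the result of measuring $\bX_\phi$, the variable $\xi$ is standard normal
and independent of $X$, and $\gamma\ge0$ is a known constant. \emph{Ideal
detectors} correspond to $\gamma=0$. The density $p_\rho(\cdot,\phi)$ of $Y$ has
Fourier transform
\begin{equation}\label{eq.slice}
t\mapsto\wt W_\rho(te_\phi)e^{-\gamma t^2}.
\end{equation}
We observe $(Y_i,\Phi_i)$, $i=1,\dots,n$. In the \emph{uniform design} the pairs
are independent and the $\Phi_i$ are uniform on $[0,\pi]$. In a \emph{sequential
design}, $\Phi_i$ is any possibly randomized function of the earlier
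observations.

\subsection{Operator norms}

We write $\|A\|$ for the operator norm and $\|A\|_p$ for the Schatten norms. The
singular values of a bounded, possibly non-compact, operator are
$s_j(A)=\inf\{\|A-F\|:\operatorname{rank}F<j\}$. They satisfy
\[
s_{i+j-1}(A+A')\le s_i(A)+s_j(A'),\qquad s_j(A^*A)=s_j(AA^*),\qquad
s_j(A)\le\|A\|_2/\sqrt j,
\]
and are monotone on positive operators. For bounded selfadjoint $A$ let
\[
\|A\|_{(k)}=\sup\{\Tr(AF):\ F=F^*,\ \operatorname{rank}F\le k,\ \|F\|_2\le1\}.
\]
This is a norm, $\|A\|_{(1)}=\|A\|$, and by H\"older's inequality
\begin{equation}\label{eq.holder}
\|A\|_{(k)}\le\min\{\|A\|_2,\ k^{1/3}\|A\|_6,\ k^{1/2}\|A\|\}.
\end{equation}
The supremum can be restricted to a countable set. Hence the usual
symmetrization inequality applies to independent, uniformly bounded, selfadjoint
$A_i$:
\begin{equation}\label{eq.sym}
\E\Big\|\sum_i(A_i-\E A_i)\Big\|_{(k)}^2\le
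4\,\E\Big\|\sum_i\varepsilon_iA_i\Big\|_{(k)}^2 .
\end{equation}
Here the $\varepsilon_i$ are independent uniform signs, independent of the $A_i$,
and expectations of operators are taken in the weak sense.

\section{The main results}\label{sec.main}

Fix $\beta,L,E>0$, $0<r\le2$ and $a\ge0$, define $\theta$ by \eqref{eq.theta},
and let
\[
\cW_a=\{W_\rho:\ \|W_\rho\|^2_{\beta,r}\le L,\ \ \Tr(\rho(1+\bN)^a)\le E\}.
\]
This class may be empty, so for the lower bounds we assume:
\begin{itemize}
\item[(A)] some Wigner function $W_*$ satisfies both inequalities strictly.
\end{itemize}
An isotropic Gaussian of large variance has arbitrarily small norm
$\|\cdot\|_{\beta,r}$. Thus (A) holds whenever $E$ is large enough in terms of the
other parameters. For $a=0$ and any $E>1$ it holds, and $\cW_0=\cW(\beta,r,L)$.

The kernel estimator of \cite{GA,BGA} with frequency cutoff $T$ is
$n^{-1}\sum_iK([z,\Phi_i]-Y_i)$, where
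\[
K(u)=\frac1{4\pi}\int_{-T}^T|t|e^{\gamma t^2}e^{itu}dt .
\]
Its Fourier transform is carried by $n$ lines, so it is not square integrable.
It does correspond to the bounded selfadjoint operator
\[
\wh A=\frac{2\pi}n\sum_{i=1}^nK(\bX_{\Phi_i}-Y_i).
\]
Let $\wh\rho$ be a state which minimizes
\[
\Gamma(\sigma)=\Tr(\sigma^2)-2\Tr(\sigma\wh A)
\]
over all states $\sigma$, up to an error $1/n$. For a measurable choice, take the
first such state in a fixed sequence which is dense in trace norm. Our estimator
is $\wh W_n=W_{\wh\rho}$. Its only tuning parameter is $T$.

Below, $c$ and $C$ are positive constants which may change from line to line.
Unless they are said to be absolute, they may depend on the fixed parameters.

\subsection{The upper bound}

Let $\tau_k(\rho)=\sum_{j>k}s_j(\rho)$ be the mass of $\rho$ outside its $k$
largest eigenvalues.

\begin{theorem}\label{th.upper}
Consider the uniform design with $\gamma\ge0$ and $n\ge2$. Let
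$1\le T\le n^{1/20}$ and $v_n=T^3e^{2\gamma T^2}/n$. There is an absolute constant
$C$ such that, for every state $\rho$,
\begin{equation}\label{eq.oracle}
\E\|\wh W_n-W_\rho\|_2^2\le
C\inf_{k\ge1}\Big\{v_n\sqrt k+\frac{\tau_k(\rho)^2}k\Big\}
+C\int_{|w|>T}|\wt W_\rho(w)|^2dw .
\end{equation}
In particular, for $\gamma=0$ and $T=(\log n/(2\beta))^{1/r}$,
\begin{equation}\label{eq.rate}
\sup_{W\in\cW_a}\E\|\wh W_n-W\|_2^2
=O\bigg(\Big(\frac{(\log n)^{3/r}}n\Big)^{\theta}\bigg).
\end{equation}
\end{theorem}

\begin{proof}
All constants in the proof of \eqref{eq.oracle} are absolute. It suffices to
treat $k\le k_0=\lceil n^{2/3}\rceil$. Indeed $1/k_0\le v_n\sqrt{k_0}$, so the
expression in braces at $k_0$ is at most twice its value at any larger $k$.

\medskip\noindent\emph{The mean of $\wh A$.}
Let $\rho_T$ be the Hilbert--Schmidt operator with
$\wt W_{\rho_T}(w)=\wt W_\rho(w)1\{|w|\le T\}$. By \eqref{eq.slice} and
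\eqref{eq.iso}, for every state $\sigma$,
\[
\E\Tr(\sigma\wh A)=\frac1{2\pi}\int_0^\pi\!\!\int_{-T}^T
|t|\,\wt W_\rho(te_\phi)\wt W_\sigma(-te_\phi)\,dt\,d\phi=\Tr(\sigma\rho_T).
\]
Thus $\Xi=\wh A-\rho_T$ has mean zero, and $2\pi\|\rho_T-\rho\|_2^2$ is the
integral in \eqref{eq.oracle}.

\medskip\noindent\emph{The use of positivity.}
Put $D=\wh\rho-\rho$. The inequality $\Gamma(\wh\rho)\le\Gamma(\rho)+1/n$ gives
\begin{equation}\label{eq.basic}
\|D\|_2^2\le2\Tr(\Xi D)+2\|\rho_T-\rho\|_2\|D\|_2+1/n .
\end{equation}
As in \cite{CRT}, order the eigenvalues of $D$ by decreasing modulus and split
its spectral decomposition into blocks $D_1,D_2,\dots$ of $k$ terms. Then
$\|D_{l+1}\|_2\le\|D_l\|_1/\sqrt k$, and so
\[
\Tr(\Xi D)\le\|\Xi\|_{(k)}\big(\|D\|_2+\|D\|_1/\sqrt k\big).
\]
Since $\Tr D=0$, the norm $\|D\|_1$ is twice the sum of the positive eigenvalues
of $-D$. Since $-D\le\rho$, the $j$-th of these is at most $s_j(\rho)$. Hence
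$\|D\|_1\le2\sqrt k\|D\|_2+2\tau_k(\rho)$. Inserting both estimates in
\eqref{eq.basic} and solving the quadratic inequality, we get
\[
\|D\|_2^2\le C\big(\|\Xi\|_{(k)}^2+\tau_k(\rho)^2/k+\|\rho_T-\rho\|_2^2+1/n\big).
\]
As $1/n\le v_n$, inequality \eqref{eq.oracle} will follow from
\begin{equation}\label{eq.noise}
\E\|\Xi\|_{(k)}^2\le Cv_n\sqrt k,\qquad1\le k\le k_0 .
\end{equation}

\medskip\noindent\emph{The stochastic term.}
Write $K=T^2e^{\gamma T^2}\kappa$. We have
$K(u)=(2\pi)^{-1}\int_0^Tte^{\gamma t^2}\cos(tu)\,dt$, with $te^{\gamma t^2}$
increasing. The trivial bound and the second mean value theorem give
$|\kappa(u)|\le\pi^{-1}\min\{1,1/(T|u|)\}$. Therefore
\begin{equation}\label{eq.kappa}
\kappa(u)^2\le(1+T^2u^2)^{-1}.
\end{equation}
Let $h(u)=(1+u^2)^{-1/2}$ and
\[
A_i=\kappa(\bX_{\Phi_i}-Y_i),\qquad S=\sum_iA_i^2,\qquad V=\E A_1^2,\qquad
H=\sum_ih(\bX_{\Phi_i}-Y_i).
\]
Lemmas \ref{lem.variance} and \ref{lem.overlap} show that, for all $j$,
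\[
s_j(V)\le\frac{\pi}{T\sqrt j},\qquad s_j(H)\le2+\frac\Lambda{\sqrt j},
\]
where $\Lambda\ge1$ is a random variable with $\E\Lambda\le Cn\log^2n$. Since
$|\kappa|\le h\le1$, Lemma \ref{lem.signs} applies, conditionally on the data,
both to the operators $A_i^2$ and to the operators $A_i$.

Apply it first to the $A_i^2$ with $k=1$, using only $t_j\le\Lambda/\sqrt j$.
Together with \eqref{eq.sym}, this shows that $\eta=\|S-nV\|$ satisfies
\begin{equation}\label{eq.eta}
\E\eta^2\le C\,\E\Lambda .
\end{equation}
Now apply it to the $A_i$. Since $s_j(S)\le ns_j(V)+\eta$, the numbers $t_j$ of
the lemma obey
\[
t_j\le\frac{\pi n}{T\sqrt j}+t_j',\qquad
t'_j=\min\Big\{\eta,\frac\Lambda{\sqrt j}\Big\},\qquad
\sum_jt_j'^{\,3}\le\int_0^\infty\min\Big\{\eta,\frac\Lambda{\sqrt x}\Big\}^3dx
=3\eta\Lambda^2 .
\]
Using also $\sum_{j\le k}t_j'\le k^{2/3}(\sum_jt_j'^{\,3})^{1/3}$, we obtain
\[
\E_\varepsilon\Big\|\sum_i\varepsilon_iA_i\Big\|_{(k)}^2\le
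C\Big(k+\frac{n\sqrt k}T+k^{2/3}\eta^{1/3}\Lambda^{2/3}\Big).
\]
By H\"older's inequality and \eqref{eq.eta},
\[
\E(\eta^{1/3}\Lambda^{2/3})\le(\E\eta)^{1/3}(\E\Lambda)^{2/3}
\le C(n\log^2n)^{5/6}.
\]
For $k\le k_0$ and $T\le n^{1/20}$ we have $k^{1/6}T(\log n)^{5/3}\le Cn^{1/6}$,
because $1/9+1/20<1/6$. We also have $T\sqrt k\le Cn$. Consequently
$\E\|\sum_i\varepsilon_iA_i\|_{(k)}^2\le Cn\sqrt k/T$. Since
$\Xi=2\pi T^2e^{\gamma T^2}n^{-1}\sum_i(A_i-\E A_i)$, inequality \eqref{eq.sym}
now gives \eqref{eq.noise}.

\medskip\noindent\emph{The rate.}
Let $W_\rho\in\cW_a$. The sum of the $k$ largest eigenvalues of $\rho$ is at least
$\sum_{j<k}\langle\psi_j,\rho\psi_j\rangle$, so $\tau_k(\rho)\le Ek^{-a}$ by
Markov's inequality. If $v_n\le1$, the choice $k=\lceil v_n^{-2/(4a+3)}\rceil$ in
\eqref{eq.oracle} yields
\begin{equation}\label{eq.general}
\sup_{W\in\cW_a}\E\|\wh W_n-W\|_2^2\le C\big(v_n^\theta+e^{-2\beta T^r}\big).
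\end{equation}
This implies \eqref{eq.rate}.
\end{proof}

The estimator in \eqref{eq.rate} does not use $a$, $E$ or $L$. By
\eqref{eq.oracle}, the same estimator has risk $O(\sqrt k(\log n)^{3/r}/n)$ on
the states of rank $k$ in $\cW(\beta,r,L)$, wherever they are located in the
plane.

\subsection{The lower bound}

\begin{theorem}\label{th.lower}
Let $\gamma=0$ and assume \textup{(A)}. There is $c>0$ such that, for all large
$n$,
\[
\inf\ \sup_{W\in\cW_a}\E\|\wh W-W\|_2^2\ge
c\Big(\frac{(\log n)^{3/r}}n\Big)^{\theta},
\]
where the infimum is over all sequential designs and all estimators $\wh W$.
\end{theorem}

\begin{proof}
We carry out the construction for any $\gamma\ge0$, since it is needed again in
Theorem \ref{th.noise}. It involves a fixed number $M\ge2$ and integers $B\ge2$,
$R\ge B^2$. Constants may depend on $M$, but not on $n$, $B$, $R$ or the weight
$\delta$ introduced below. Put $\nu=\lceil a\rceil+1$.

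\medskip\noindent\emph{Construction of the centre.}
As in \cite{GA,BGA}, we use a mixture of Gaussians with polynomial tails. Let
$W_\circ$ be the mixture of the centred Gaussian densities with covariance $vI$,
where $v$ has density proportional to $v^{-\nu-1/2}$ on $[v_0,\infty)$ and
$v_0=1+2\beta$. This is a Wigner function. We have
$|\wt W_\circ(w)|\le e^{-v_0|w|^2/2}$, so $\|W_\circ\|_{\beta,r}<\infty$. By
\eqref{eq.moment}, its $a$-th moment is at most
$C\int_{v_0}^\infty v^{a-\nu-1/2}dv<\infty$. Keeping only the variances between
$v_0+x^2$ and $2(v_0+x^2)$, we see that the corresponding density of $Y$ satisfies
\begin{equation}\label{eq.centre}
p_\circ(x,\phi)\ge c(1+x^2)^{-\nu}.
\end{equation}

\medskip\noindent\emph{Construction of the needles.}
Take an even Schwartz probability density $f$ such that $\wt f$ is positive on
$(-1,1)$ and zero elsewhere. For example, let $\wt f$ be the normalized
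convolution square of a smooth even bump on $(-1/2,1/2)$. With $\varphi$ the
standard normal density, let
\[
g=f*\varphi,\qquad b=(f\cos(M\,\cdot))*\varphi .
\]
Then $\wt g$ is supported in $[-1,1]$ and $\wt b$ in $\{M-1\le|t|\le M+1\}$. Since
$\wt f(M)=0$, the functions $f(1\pm\cos(M\,\cdot))$ are probability densities.
Hence $g\pm b$ are mixtures of translates of $\varphi$, and $|b|\le g$.

Let $\ell=R/B$. The needles are indexed by $j=(s,l,m)$ with $1\le s\le R$ and
$1\le l,m\le B$, so there are $J=RB^2$ of them. Put $\vartheta_s=\pi s/R$. In the
coordinates $x=[z,\vartheta_s]$, $y=[z,\vartheta_s+\pi/2]$, define
\begin{equation}\label{eq.needles}
G_j(z)=\frac B\ell\,g(Bx-2\pi l)\,g\Big(\frac y\ell-2\pi m\Big),\qquad
U_j(z)=\frac B\ell\,b(Bx-2\pi l)\,g\Big(\frac y\ell-2\pi m\Big).
\end{equation}
Both $G_j\pm U_j$ are mixtures of Gaussian densities with standard deviations
$1/B$ and $\ell$. They are Wigner functions because $\ell/B=R/B^2\ge1$. Moreover
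$0\le G_j\pm U_j\le2G_j$ and $\int|z|^{2\nu}G_j\le CR^{2\nu}$. By
\eqref{eq.moment}, their $a$-th moments are at most $CR^{2a}$.

\medskip\noindent\emph{The hardest family.}
For $0<\delta\le1/2$, $\mu=\delta R^{-2a}$ and $\omega\in\{-1,1\}^J$, let
\[
W_\omega=(1-\delta-\mu)W_*+\delta W_\circ+\frac\mu J\sum_j(G_j+\omega_jU_j).
\]
This is a mixture of Wigner functions. Suppose that
\begin{equation}\label{eq.conditions}
e^{2\beta(M+2)^rB^r}\log R\le R^{4a+2},\qquad
n\,e^{-2\gamma(M-2)^2B^2}\le B^3R^{4a+3}.
\end{equation}
The $a$-th moment of $W_\omega$ exceeds that of $W_*$ by at most $C\delta$. By
Lemma \ref{lem.needles}(ii) and the first condition in \eqref{eq.conditions},
\[
\|W_\omega\|_{\beta,r}\le\|W_*\|_{\beta,r}+C\delta
+C\mu\,e^{\beta(M+2)^rB^r}\frac{\sqrt{\log R}}R\le\|W_*\|_{\beta,r}+C\delta .
\]
By (A), all $W_\omega$ belong to $\cW_a$ when $\delta$ is small enough.

Let $\omega^j$ be $\omega$ with the $j$-th sign reversed, and let
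$p_\omega(\cdot,\phi)$ be the density of $Y$ under $W_\omega$. With $u_j$ as in
Lemma \ref{lem.needles}(iii), we have $p_\omega-p_{\omega^j}=2\omega_j\mu u_j/J$
and $p_{\omega^j}\ge\delta p_\circ$. The Kullback--Leibler divergence is at most
the $\chi^2$ divergence. So \eqref{eq.centre} and that lemma give, for every
$\phi$,
\begin{align*}
\frac nJ\sum_j\KL\big(p_\omega(\cdot,\phi),p_{\omega^j}(\cdot,\phi)\big)
&\le\frac{Cn\mu^2}{\delta J^3}\sum_j\int(1+x^2)^\nu u_j(x,\phi)^2dx\\
&\le C\delta\,\frac{n\,e^{-2\gamma(M-2)^2B^2}}{B^3R^{4a+3}}\le C\delta .
\end{align*}
Fix $\delta$ so small that this is also at most $1/2$. By Lemma
\ref{lem.needles}(i), the family satisfies the separation condition of Lemma
\ref{lem.assouad} with $\Delta=c\mu^2B^2/(J^2R)$. Therefore, under
\eqref{eq.conditions},
\begin{equation}\label{eq.lowerR}
\inf\ \sup_{W\in\cW_a}\E\|\wh W-W\|_2^2\ge\frac{J\Delta}{16}
=c\,\delta^2R^{-4a-2}.
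\end{equation}

\medskip\noindent\emph{Choice of the parameters.}
For $\gamma=0$ take
\[
M=2,\qquad B=\Big\lfloor\frac14\Big(\frac{\log n}{4\beta}\Big)^{1/r}\Big\rfloor,
\qquad R=\big\lceil(n/B^3)^{1/(4a+3)}\big\rceil .
\]
For large $n$ we have $B\ge2$ and $R\ge B^2$. The second condition in
\eqref{eq.conditions} holds by the definition of $R$. In the first, the left side
is at most $\sqrt n\log R$ and the right side is at least $(n/B^3)^{2/3}$, so it
holds for large $n$. Now \eqref{eq.lowerR} is the required bound.
\end{proof}

If $W_*$ is Gaussian, all the $W_\omega$ are positive probability densities. The
lower bound therefore also holds in planar emission tomography, for the
probability densities with $\|W\|_{\beta,r}^2\le L$.

\subsection{Lossy detectors}

\begin{theorem}\label{th.noise}
Let $\gamma>0$ and $r=2$, and assume \textup{(A)}. Then, as $n\to\infty$,
\[
\inf\ \sup_{W\in\cW_a}\E\|\wh W-W\|_2^2
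=n^{-\theta\beta/(\beta+\theta\gamma)+o(1)} .
\]
The infimum may be taken over all estimators in the uniform design, or over all
estimators and all sequential designs.
\end{theorem}

\begin{proof}
Put $\lambda=\beta/(\beta+\theta\gamma)$ and
$T^2=\theta\log n/(2\beta+2\theta\gamma)$. Then $e^{2\beta T^2}=n^{\theta\lambda}$
and $e^{2\gamma T^2}=n^{1-\lambda}$. By \eqref{eq.general}, the risk of $\wh W_n$
is $O((\log n)^{3\theta/2}n^{-\theta\lambda})$.

For the lower bound fix $\lambda'>\lambda$, and choose $M$ so large that
\[
\lambda_M:=1-(1-\lambda)\Big(\frac{M-2}{M+2}\Big)^2<\lambda' .
\]
Let $B=\lfloor T/(M+2)\rfloor$ and $R=\lceil n^{\lambda'/(4a+3)}\rceil$. The left
sides in \eqref{eq.conditions} are at most $n^{\theta\lambda}\log R$ and
$n^{\lambda_M+o(1)}$. The right sides are at least $n^{\theta\lambda'}$ and
$n^{\lambda'}$. So for large $n$ both conditions hold, as do $B\ge2$ and
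$R\ge B^2$. By \eqref{eq.lowerR} the minimax risk is at least
$c(\lambda')n^{-\theta\lambda'}$, and $\lambda'>\lambda$ was arbitrary.
\end{proof}

\subsection{Other measurements}

We return to the class of \cite{GA}, and allow each pulse to be measured
separately by an arbitrary positive operator valued measure (POVM). The POVM may
depend on the earlier results.

\begin{theorem}\label{th.other}
There are $c,C>0$ such that, for all large $n$,
\[
c\,\frac{(\log n)^4}n\le\inf\ \sup_{W\in\cW(\beta,1,L)}\E\|\wh W-W\|_2^2
\le C\,\frac{(\log n)^4}n,
\]
where the infimum is over all such measurement schemes and all estimators. The
upper bound is attained with one beam splitter, two ideal homodyne detectors and
independent uniform phases.
\end{theorem}

The measurement is the known unbalanced form of double homodyne detection
\cite{Leonhardt}. Randomly rotated Gaussian measurements are also used in
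\cite{BDLR}. The lower bound adapts the information inequality of Gill and Massar
\cite{GM}.

\begin{proof}
\emph{Upper bound.} Let $T=\log n/(2\beta)\ge1$. Reflect a fraction $1/(1+T^2)$ of
each pulse at a beam splitter whose other input is the vacuum. Measure the
quadrature with phase $\Phi$ on the transmitted beam, and the one with phase
$\Phi+\pi/2$ on the reflected beam. After rescaling, this measures the commuting
observables $\bX_\Phi+T^{-1}\bX'_\Phi$ and
$\bX_{\Phi+\pi/2}-T\bX'_{\Phi+\pi/2}$, where primes refer to the vacuum mode. Let
$Z\in\R^2$ have the two results as coordinates in the basis
$(e_\Phi,e_{\Phi+\pi/2})$. Then
\[
\E\big(e^{-i\langle w,Z\rangle}\,\big|\,\Phi\big)=\wt W(w)\chi_\Phi(w),\qquad
\chi_\phi(w)=\exp\Big(-\frac{[w,\phi]^2}{4T^2}-\frac{T^2[w,\phi+\pi/2]^2}4\Big).
\]
Put $q(w)=\E\chi_\Phi(w)^2$. Estimate $\wt W(w)$ by zero for $|w|>T$, and by
\[
\frac1{n\,q(w)}\sum_{i=1}^n\chi_{\Phi_i}(w)e^{-i\langle w,Z_i\rangle}
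\qquad\text{for }|w|\le T.
\]
The latter estimator is unbiased, with variance at most $1/(nq(w))$. The event
$|\sin(\Phi-\arg w)|\le T^{-2}$ has probability at least $2/(\pi T^2)$, and on it
$\chi_\Phi(w)^2\ge1/e$. Hence $q(w)\ge2/(e\pi T^2)$. By Plancherel's formula the
risk is at most $eT^4/(8n)+L/n$.

\medskip\noindent\emph{Lower bound.}
Let $d=\lfloor(\log n/(48\beta))^2\rfloor$, and let $\Pi$ project onto the span of
$\psi_0,\dots,\psi_{d-1}$. The thermal state $\rho_0=(d+1)^{-1}(d/(d+1))^{\bN}$
satisfies $\rho_0\ge\Pi/(6d)$. Its Wigner function is Gaussian with covariance
$(d+1/2)I$, so $\|W_{\rho_0}\|_{\beta,1}\to0$. Let $F_1,\dots,F_J$, with
$J=d^2-1$, be an orthonormal basis of the traceless selfadjoint operators on the
range of $\Pi$. For $\omega\in\{-1,1\}^J$ put
\[
\rho_\omega=\rho_0+D_\omega,\qquad D_\omega=(200n)^{-1/2}\sum_j\omega_jF_j .
\]
Then $\|D_\omega\|_1^2\le d^3/n$. For large $n$, therefore, $\rho_\omega$ is a
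state and $\rho_\omega\ge\Pi/(12d)$.

To check smoothness, let $\mathbf a$ be the annihilation operator. In normal
order, $e^{-it\bX_\phi}=e^{-t^2/4}e^{\alpha\mathbf a^*}e^{-\bar\alpha\mathbf a}$
with $|\alpha|=|t|/\sqrt2$. The range of $\Pi$ is invariant under $\mathbf a$,
which has norm at most $\sqrt d$ there. Hence
\[
\|\Pi e^{-it\bX_\phi}\Pi\|\le\min\{1,e^{-t^2/4+\sqrt{2d}\,|t|}\},
\]
and this is at most $e^{-t^2/8}$ for $|t|\ge12\sqrt d$. It follows that
\[
\|W_{D_\omega}\|_{\beta,1}^2\le C\|D_\omega\|_1^2\,d\,e^{24\beta\sqrt d}
\le Cd^4/\sqrt n\to0 .
\]
So $W_{\rho_\omega}\in\cW(\beta,1,L)$ for large $n$.

Let $\mathsf M$ be any POVM and $p_\omega$ the law of its outcome. The measure
$\pi_0=\Tr(\Pi\mathsf M(\cdot))$ has total mass $d$. With respect to it,
$\Pi\mathsf M(\cdot)\Pi$ has a density $\sigma_y\ge0$ with $\Tr\sigma_y=1$. We have
$p_{\omega^j}\ge\pi_0/(12d)$, and $p_\omega-p_{\omega^j}$ has density
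$\pm2(200n)^{-1/2}\Tr(F_j\sigma_y)$. By Bessel's inequality,
$\sum_j(\Tr F_j\sigma_y)^2\le1$. Bounding by $\chi^2$ divergences, we get
\[
\sum_j\KL(p_\omega,p_{\omega^j})\le\frac{48d}{200n}
\int\sum_j(\Tr F_j\sigma_y)^2\,\pi_0(dy)\le\frac{48d^2}{200n}\le\frac J{2n}.
\]
By \eqref{eq.iso}, Lemma \ref{lem.assouad} applies with $\Delta=1/(100\pi n)$. It
gives a lower bound of order $d^2/n$.
\end{proof}

\section{Technical Lemmas}\label{sec.lemmas}

The first two lemmas concern the uniform design and an arbitrary state $\rho$.
The constants in the first three lemmas are absolute.

\begin{lemma}\label{lem.variance}
If $\kappa$ is a real function satisfying \eqref{eq.kappa}, then
$V=\E\,\kappa(\bX_\Phi-Y)^2$ satisfies $s_j(V)\le\pi/(T\sqrt j)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
We use the positivity of the convolution of two Wigner functions, see
\cite{Werner}. Let $P$ be a projection of rank $j$ and $\sigma=P/j$. Let $\rho_z$
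be the state with Wigner function $W_\rho(\cdot-z)$. By \eqref{eq.iso},
\[
f(z):=\int W_\sigma(z')W_\rho(z'-z)\,dz'=\frac{\Tr(\sigma\rho_z)}{2\pi}
\in\Big[0,\frac1{2\pi j}\Big].
\]
The Fourier transform of $f$ is $\wt W_\sigma(w)\wt W_\rho(-w)$. It is integrable,
continuous and equal to one at the origin, so $f$ is a probability density. Its
marginal in direction $e_\phi$ is the law of $X'-X$, where $X'$ and $X$ are
independent results of measuring $\bX_\phi$ in the states $\sigma$ and $\rho$.
Consequently
\[
\Tr(\sigma V)\le\int f(z)\,\E F([z,\Phi])\,dz,\qquad
F(u)=\E\frac1{1+T^2(u-\sqrt{2\gamma}\,\xi)^2}.
\]
The function $F$ has integral $\pi/T$. It is even and nonincreasing in $|u|$,
since convolution with a centred Gaussian preserves these properties. Thus
\[
\E F([z,\Phi])=\frac2\pi\int_0^{\pi/2}F(|z|\sin\phi)\,d\phi
\le\frac2\pi\int_0^\infty F\Big(\frac{2|z|\phi}\pi\Big)d\phi=\frac\pi{2T|z|}.
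\]
Splitting the integral at $|z|=\sqrt j$ gives $\int f(z)|z|^{-1}dz\le2/\sqrt j$.
Therefore $\Tr(PV)/j\le\pi/(T\sqrt j)$ for every projection $P$ of rank $j$. As
$V\ge0$, this forces $V$ to be compact. Taking for $P$ the projection onto $j$
leading eigenvectors proves the claim.
\end{proof}

The next lemma is an operator version of C\'ordoba's estimate for overlapping
strips \cite{Cordoba}.

\begin{lemma}\label{lem.overlap}
Let $n\ge2$, $h(u)=(1+u^2)^{-1/2}$ and $H=\sum_{i=1}^nh(\bX_{\Phi_i}-Y_i)$. There
is a random variable $\Lambda\ge1$ with $\E\Lambda\le Cn\log^2n$ such that, almost
surely, $s_j(H)\le2+\Lambda/\sqrt j$ for all $j$.
\end{lemma}

\begin{proof}
Let $h_0(u)=h(u)1\{|u|\le n\}$, so that $h\le h_0+1/n$ and $\int h_0\le C\log n$.
Put $O_i=h_0(\bX_{\Phi_i}-Y_i)^{1/2}$, and define $O:L_2(\R)\to L_2(\R)^n$ by
$O\psi=(O_i\psi)_i$. Then $H\le O^*O+1$. The operator $OO^*$ is the block matrix
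$(O_iO_{i'})$, whose diagonal part has norm at most one. Let $\Lambda-1$ be the
Hilbert--Schmidt norm of its off-diagonal part. Then
\[
s_j(H)\le1+s_j(OO^*)\le2+\Lambda/\sqrt j .
\]

If $\sin(\phi'-\phi)\neq0$, the pair $(\bX_\phi,\bX_{\phi'})$ is unitarily
equivalent to $(\mathbf Q,\sin(\phi'-\phi)\mathbf P)$. Also
$\|f_1(\mathbf Q)f_2(\mathbf P)\|_2^2=\|f_1\|_2^2\|f_2\|_2^2/(2\pi)$, as one sees
from the integral kernel. Hence
\[
(\Lambda-1)^2=\frac{(\int h_0)^2}{2\pi}\sum_{i\ne i'}\zeta_{ii'},\qquad
\zeta_{ii'}=\frac1{|\sin(\Phi_i-\Phi_{i'})|}.
\]
Each $\zeta=\zeta_{ii'}$ satisfies $\mathbb P(\zeta>x)\le1/x$. Separating the terms
larger than $n^2$, we get
\[
\E\Big(\sum_{i\ne i'}\zeta_{ii'}\Big)^{1/2}
\le\big(n^2\,\E\min\{\zeta,n^2\}\big)^{1/2}
+n^2\,\E\big(\sqrt\zeta\,1\{\zeta>n^2\}\big)
\le n\sqrt{1+2\log n}+2n .
\]
The bound on $\E\Lambda$ follows.
\end{proof}

We now need the noncommutative Khintchine inequality of Lust-Piquard \cite{LP}
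with exponent six. It states that, for Hermitian matrices $M_i$ of any size and
independent uniform signs $\varepsilon_i$,
\begin{equation}\label{eq.khintchine}
\E\Big\|\sum_i\varepsilon_iM_i\Big\|_6^6\le C\Tr\Big[\Big(\sum_iM_i^2\Big)^3\Big]
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{lem.signs}
Let $A_1,\dots,A_n$ and $H$ be fixed bounded selfadjoint operators, and
$S=\sum_iA_i^2$. Assume that $S\le H$, that $\sum_i|A_i|\le H$, and that
$s_j(H)\le2+\Lambda/\sqrt j$ for all $j$ and some $\Lambda\ge1$. Put
$t_j=\min\{s_j(S),\Lambda/\sqrt j\}$. Then for every $k\ge1$,
\[
\E_\varepsilon\Big\|\sum_i\varepsilon_iA_i\Big\|_{(k)}^2\le
C\bigg(k+\sum_{j\le k}t_j+k^{2/3}\Big(\sum_{j>k}t_j^3\Big)^{1/3}\bigg).
\]
\end{lemma}

\begin{proof}
We first reduce to finite matrices. Let $P$ be the spectral projection of $H$ for
$(3,\infty)$, and $P^\perp=1-P$. If $j\le\operatorname{rank}P$ then $s_j(H)\ge3$,
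which implies $j\le\Lambda^2$. Thus $P$ has finite rank and
\[
\Tr(PH)\le\sum_{j\le\Lambda^2}(2+\Lambda/\sqrt j)\le4\Lambda^2 .
\]
The operator $Z=\sum_i\varepsilon_iA_i$ satisfies $-H\le Z\le H$. Hence
$\|P^\perp ZP^\perp\|\le3$ and $\|P^\perp ZP^\perp\|_{(k)}^2\le9k$. It remains to
treat $\bar Z=\sum_i\varepsilon_i\bar A_i$, where
\[
\bar A_i=A_i-P^\perp A_iP^\perp=PA_i+P^\perp A_iP
\]
is selfadjoint and has finite rank.

We have
\[
\bar S:=\sum_i\bar A_i^2=S_1+S_2,\qquad S_1=\sum_iA_iPA_i\le S,\qquad
S_2=\sum_iPA_iP^\perp A_iP\le PSP .
\]
Both $S_1$ and $S_2$ are positive, with trace at most $\Tr(PS)\le4\Lambda^2$. So
for $l=1,2$,
\[
s_j(S_l)\le\min\{s_j(S),\ 2+\Lambda/\sqrt j,\ 4\Lambda^2/j\}\le4t_j .
\]
For the last step, use the second entry of the minimum when $j\le\Lambda^2$ and
the third otherwise. It follows that $s_{2j}(\bar S)\le s_{2j-1}(\bar S)\le8t_j$.

Let $\Pi$ project onto $2k$ leading eigenvectors of $\bar S$. Then
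\[
\E_\varepsilon\|\bar Z-\Pi^\perp\bar Z\Pi^\perp\|_2^2
\le2\,\E_\varepsilon\|\bar Z\Pi\|_2^2=2\Tr(\Pi\bar S)\le32\sum_{j\le k}t_j .
\]
The matrices $M_i=\Pi^\perp\bar A_i\Pi^\perp$ satisfy
$\sum_iM_i^2\le\Pi^\perp\bar S\Pi^\perp$, so \eqref{eq.khintchine} gives
\[
\E_\varepsilon\|\Pi^\perp\bar Z\Pi^\perp\|_6^6
\le C\sum_{j>2k}s_j(\bar S)^3\le C\sum_{j>k}t_j^3 .
\]
The lemma follows from the last two displays, \eqref{eq.holder} and Jensen's
inequality.
\end{proof}

\begin{lemma}\label{lem.needles}
The functions \eqref{eq.needles} have the following properties, with constants
independent of the integers $B\ge2$ and $R\ge B^2$.
\begin{itemize}
\item[\textup{(i)}] For all real $x_j$,
$\|\sum_jx_jU_j\|_2^2\ge c\,B^2R^{-1}\sum_jx_j^2$.
\item[\textup{(ii)}] For all signs $\omega_j$, the function
$J^{-1}\sum_j(G_j+\omega_jU_j)$ has squared $L_2$ norm at most $CR^{-2}\log R$.
Its Fourier transform vanishes for $|w|>(M+2)B$.
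\item[\textup{(iii)}] Let $u_j(\cdot,\phi)$ have Fourier transform
$t\mapsto\wt U_j(te_\phi)e^{-\gamma t^2}$. Then for every $\phi$,
\[
\sum_j\int(1+x^2)^\nu u_j(x,\phi)^2dx\le CB^3e^{-2\gamma(M-2)^2B^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $j=(s,l,m)$ and $\alpha=\phi-\vartheta_s$ we have
\begin{equation}\label{eq.FU}
\wt U_j(te_\phi)=\wt b\Big(\frac{t\cos\alpha}B\Big)\,\wt g(\ell t\sin\alpha)\,
\exp\Big(-2\pi it\Big(\frac{l\cos\alpha}B+m\ell\sin\alpha\Big)\Big).
\end{equation}
This vanishes unless $(M-1)B\le|t\cos\alpha|\le(M+1)B$ and $|t\sin\alpha|\le B/R$.
These inequalities imply
\begin{equation}\label{eq.support}
(M-1)B\le|t|\le(M+2)B,\qquad|\tan\alpha|\le1/R .
\end{equation}
The angles $\vartheta_s$ are at least $\pi/R$ apart modulo $\pi$. So for a given
$\phi$, the last condition holds for at most one $s$.

(i) By the preceding remark, functions $U_j$ with different $s$ are orthogonal.
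For fixed $s$, Plancherel's formula gives
\[
\Big\|\sum_{l,m}x_{slm}U_{slm}\Big\|_2^2=\frac B{4\pi^2\ell}
\iint\wt b(u)^2\,\wt g(v)^2\Big|\sum_{l,m}x_{slm}e^{-2\pi i(lu+mv)}\Big|^2du\,dv .
\]
On the unit square centred at $(M,0)$ the weight is bounded below by a positive
constant, and the exponentials are orthonormal. Since $B/\ell=B^2/R$, this proves
(i).

(ii) The statement on the support follows from \eqref{eq.support} and from the
analogue of \eqref{eq.FU} for $G_j$. Let $\bar G_s=B^{-2}\sum_{l,m}G_{slm}$. In the
coordinates of \eqref{eq.needles}, $\bar G_s(z)=g_1(x)g_2(y)$, where
\[
g_1(x)=\sum_{l=1}^Bg(Bx-2\pi l)\le C,\qquad
g_2(y)=\frac1R\sum_{m=1}^Bg(y/\ell-2\pi m)\le\frac CR
\]
are probability densities. Hence $\int\bar G_s^2\le C/R$, and for $s\ne s'$,
\[
\int\bar G_s\bar G_{s'}\le\frac C{R^2}\int g_1([z,\vartheta_s])\,
g_1([z,\vartheta_{s'}])\,dz=\frac C{R^2|\sin(\vartheta_s-\vartheta_{s'})|}.
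\]
Summing over $s$ and $s'$ gives $\|\sum_s\bar G_s\|_2^2\le C\log R$. The function
in (ii) lies between $0$ and $2R^{-1}\sum_s\bar G_s$, which proves the claim.

(iii) At most $B^2$ terms of the sum are nonzero, and for them
$|\sin\alpha|\le1/R$. Then $\ell|\sin\alpha|\le1$ and
$|l\cos\alpha/B+m\ell\sin\alpha|\le2$. So the derivatives of \eqref{eq.FU} with
respect to $t$, of orders $0$ to $\nu$, are bounded by a constant. On the set of
$t$ in \eqref{eq.support}, the derivatives of $e^{-\gamma t^2}$ of the same orders
are bounded by $Ce^{-\gamma(M-2)^2B^2}$. This is trivial for $\gamma=0$, and for
$\gamma>0$ it follows from the bound $CB^\nu e^{-\gamma(M-1)^2B^2}$. That set has
length $6B$. By Leibniz's rule and Plancherel's formula, each nonzero term is at
most $CBe^{-2\gamma(M-2)^2B^2}$.
\end{proof}

The last lemma is Assouad's, in the averaged form used for sequential designs in
\cite{ACD}.

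\begin{lemma}\label{lem.assouad}
Let $W_\omega$, $\omega\in\{-1,1\}^J$, be Wigner functions with
$\|W_\omega-W_{\omega'}\|_2^2\ge\Delta\,\#\{j:\omega_j\ne\omega_j'\}$. Suppose that
for every allowed measurement on one pulse, and every $\omega$, the outcome laws
satisfy $\sum_j\KL(p_\omega,p_{\omega^j})\le J/(2n)$. Then for any sequential
choice of $n$ allowed measurements and any estimator $\wh W$,
\[
\max_\omega\E_\omega\|\wh W-W_\omega\|_2^2\ge J\Delta/16 .
\]
\end{lemma}

\begin{proof}
Let $\mathbb P_\omega$ be the law of all the data. By the chain rule,
$\KL(\mathbb P_\omega,\mathbb P_{\omega^j})$ is the expectation under
$\mathbb P_\omega$ of a sum of $n$ single pulse divergences. Hence
$\sum_j\KL(\mathbb P_\omega,\mathbb P_{\omega^j})\le J/2$. By Pinsker's and
Jensen's inequalities, the total variation distance between $\mathbb P_\omega$ and
$\mathbb P_{\omega^j}$ is at most $1/2$ on average over $j$.

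Let $W_{\wh\omega}$ be a member of the family nearest to $\wh W$. By the triangle
inequality,
$\|\wh W-W_\omega\|_2^2\ge(\Delta/4)\,\#\{j:\wh\omega_j\ne\omega_j\}$. The sum of
the error probabilities of $\wh\omega_j$ under $\omega$ and $\omega^j$ is at least
one minus their total variation distance. So the expected number of wrong signs,
averaged over $\omega$, is at least $J/4$.
\end{proof}

\end{document}
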